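# MAXIMUM ENTROPY RECONSTRUCTION WITH GRADIENT INFORMATION ON CONVEX DOMAINS AND TORI: LIPSCHITZ REGULARITY WITHOUT ELLIPTICITY

Claude

*Autonomous unpublished manuscript*

We reconstruct a density $x$ of $d$ variables from finitely many moments by minimizing $\int x\,\psi(\nabla x/x)$, where $\psi\ge\psi(0)=0$ is finite and convex. The Fisher information is the case $\psi(p)=|p|^2$. For strictly feasible data on a bounded convex domain or a torus, we prove in two cases that optimal densities exist, that all of them are Lipschitz and bounded away from zero, and that the dual Riccati equation has a bounded solution. In the first case the moment functions are Lipschitz and the conjugate of $\psi$ has an open domain. This covers every superlinear $\psi$ and some of linear growth, and the condition is necessary when $\psi$ is a nonzero function of a norm. In the second case the moment functions are only bounded, and $\psi$ is a superlinear nondecreasing convex function of a level-bounded convex function. Neither case requires smoothness, strict convexity or an upper growth bound for $\psi$.

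*Key words.* Partially finite convex programming, Fisher information, Csiszár distance, duality, gradient estimates, nonstandard growth.

**1. Introduction.** Suppose that a density $x\ge0$ on a $d$-dimensional set $T$ is known only through the measurements

$$\int_T a_i(t)x(t)\,dt=b_i,\qquad i=1,\dots,N,\tag{1.1}$$

which we abbreviate as $Ax=b$. Borwein, Lewis and Noll (1996) studied the selection of a density by an information measure that depends on its derivative. Their main class consists of the *Csiszár distances*, which lead to the program

$$(P)\qquad\text{minimize}\quad I(x)=\int_T x\,\psi\Big(\frac{\nabla x}{x}\Big)dt\quad\text{subject to}\quad x\in W^{1,1}(T),\ x\ge0,\ Ax=b.$$

Working on an interval, they proved existence for superlinear $\psi$ and strict positivity for the Fisher information. When the solution is positive, they reduced the dual program to a boundary value problem of Riccati type, which underlies the computations of Borwein, Lewis, Limber and Noll (1995). With $H=\psi^*$, its analogue in $d$ variables is

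$$(P^*)\qquad\text{maximize}\quad-\lambda\cdot b\quad\text{subject to}\quad\operatorname{div}w+H(w)=\sum_i\lambda_ia_i,\quad w\cdot\nu=0\text{ on }\partial T.$$

Applications such as imaging and crystallography have $d=2$ or $3$, and the dimension matters. Burg's entropy may have no optimal density when $d=3$ (Borwein and Lewis 1993). Zhu, Ferrante, Karlsson and Zorzi (2021) have to tune their entropy in order to exclude a singular part. For $(P)$ the one-dimensional argument fails at its first step: on an interval the dual variable has bounded variation, whereas for $d\ge2$ only its divergence is controlled.

We show that the one-dimensional picture nevertheless persists in every dimension under either of the following hypotheses.

**(A)** The $a_i$ are Lipschitz, and $\operatorname{dom}H$ is open.

**(B)** The $a_i$ are bounded, and $\psi=F\circ\rho$. Here $\rho\ge\rho(0)=0$ is finite, convex and level-bounded, and $F:[0,\infty)\to[0,\infty)$ is convex and superlinear, with $F(0)=0$.

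Our main result is Theorem 4.3. For strictly feasible data on a bounded convex domain or a torus, it says that $(P)$ is solvable, that every solution is Lipschitz and bounded away from zero, and that $(P^*)$ has a bounded solution with the same value. Every superlinear $\psi$ has $\operatorname{dom}H=\mathbb R^d$, however degenerate, anisotropic or rapidly growing it may be. Hypothesis (A) also admits integrands of linear growth, for which one would expect only solutions of bounded variation. When $\psi\not\equiv0$ is a function of a norm, openness of $\operatorname{dom}H$ is necessary as well (Theorem 4.5).

For $\psi=|p|^r$ with $r>1$, the substitution $x=y^r$ leads to the $r$-Laplacian, and the conclusions follow from known results (Trudinger 1967; Cianchi and Maz'ya 2011). Antonini and Cianchi (2025) treat anisotropic operators built from a norm. For general $\psi$ there is no such substitution, and the Lipschitz estimates known to us for $\operatorname{div}\nabla\psi(\nabla u)=f$ with variable $f$ all need further structure. They restrict the growth of the ellipticity ratio (Marcellini 1991; Beck and Mingione 2020), assume a form of uniform convexity at infinity (Bousquet and Brasco 2016), or concern special integrands. Local minimizers can even be unbounded (Giaquinta 1987). For $f=0$, on the other hand, the bounded slope condition gives Lipschitz minimizers without such structure (Cellina 2001).

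Openness of $\operatorname{dom}H$ is a form of the condition $p\cdot\nabla\psi(p)-\psi(p)\to\infty$. This condition is familiar from one-dimensional problems (Clarke 1993; Cellina, Treu and Zagatti 1996) and from the Dirichlet problem for radial integrands (Beck, Bulíček and Maringová 2018).

Our method is a doubling of variables, as in Ishii and Lions (1990) and Andrews and Clutterbuck (2009). The use of a large first-order term to bound a gradient goes back to Cheng and Yau (1975) and Lasry and Lions (1989). What we add is the choice of the support function of $\{\psi\le k\}$ as the comparison function. With this choice, the second derivatives of $\psi$ drop out of the estimate in case (A). In case (B) we vary the level $k$ as well, and only $F''$ remains.

Section 2 treats multipliers and positivity, §3 contains the two estimates, and §4 the main results. The examples in §5 include a version for the objective $\int\psi(\nabla x)$.

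*Notation.* Throughout, $T$ is the torus $\mathbb R^d/\mathbb Z^d$ or a bounded connected open set with Lipschitz boundary and outer normal $\nu$. Its diameter is $D$. Boundary conditions are void on the torus. The $a_i\in L^\infty(T)$ are linearly independent, and $a_1\equiv1$. The function $\psi:\mathbb R^d\to\mathbb R$ is convex with $\psi\ge\psi(0)=0$, so that

$$H\ge H(0)=0,\qquad H(w)\ge|w|-\max_{|p|\le1}\psi(p).\tag{1.2}$$

*Level-bounded* means $\psi(p)\to\infty$, and *superlinear* means $\psi(p)/|p|\to\infty$, as $|p|\to\infty$. The integrand of $I$ is

$$\phi(x,v)=\sup\{v\cdot w-xH(w):w\in\operatorname{dom}H\},\qquad x\ge0,\tag{1.3}$$

which equals $x\psi(v/x)$ for $x>0$. Thus $I$ is convex, positively homogeneous and weakly lower semicontinuous on the nonnegative cone of $W^{1,1}(T)$. For bounded $w$ and $g$, the statement "$\operatorname{div}w=g$, $w\cdot\nu=0$" means that $\int(w\cdot\nabla y+gy)=0$ for all $y\in W^{1,1}(T)$. In $(P^*)$, both $w$ and $H(w)$ are required to be bounded. We write $\operatorname{osc}V$ for the essential supremum of $V$ minus its essential infimum.

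**2. Existence and positivity.** We assume throughout that the data are strictly feasible:

$$(CQ)\qquad b\in\operatorname{int}\{Ax:x\in L^1(T),\ x\ge0\}.$$

By separation, this holds if $b=A\hat x$ with $\hat x>0$ a.e. For algebraic or trigonometric moments, any nonzero $\hat x\ge0$ suffices.

LEMMA 2.1. *There is $\bar\lambda\in\mathbb R^N$ such that the value of $(P)$ is $-\bar\lambda\cdot b$ and $V=\sum\bar\lambda_ia_i$ satisfies*

$$J(y):=I(y)+\int_TVy\ge0\qquad\text{for all }y\in W^{1,1}(T),\ y\ge0.\tag{2.1}$$

*In particular, a feasible sequence $x_j$ is minimizing if and only if $J(x_j)\to0$.*

PROOF. Smooth strictly positive functions on $\bar T$ have finite information. Their moments form a dense convex subset of the cone in $(CQ)$, and therefore fill its interior. So the value function $v$ of $(P)$ is convex and finite near $b$. A subgradient $-\bar\lambda\in\partial v(b)$ gives

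$$I(y)+\bar\lambda\cdot(Ay-b)\ge v(b)\qquad\text{for all }y\ge0.$$

Large multiples of $y$ give (2.1), and hence $v(b)\ge-\bar\lambda\cdot b$. The choice $y=0$ gives the reverse inequality. □

For superlinear $\psi$, positivity follows from a truncation argument of De Giorgi type, which does not need $T$ to be convex.

THEOREM 2.2. *If $\psi$ is superlinear, then $(P)$ has an optimal solution, and every optimal solution is bounded and bounded away from zero.*

PROOF. For each $R>0$ there is $C_R$ such that

$$\phi(x,v)\ge R|v|-C_Rx.\tag{2.2}$$

A minimizing sequence is therefore bounded in $W^{1,1}$, and a subsequence converges in $L^1$. By (2.2) its gradients are equi-integrable, so it converges weakly in $W^{1,1}$. The limit is optimal.

Let $x$ be optimal, so that $J(x)=0$. Fix $k_1>0$ such that $\{x\ge k_1\}$ has positive measure. For $0<k\le k_1$ put $g(k)=\int(k-x)_+$ and $\mu(k)=|\{x<k\}|$. The inequality $J(\max(x,k))\ge J(x)$ gives $\int_{\{x<k\}}\phi(x,\nabla x)\le\|V\|_\infty g$. By the Hölder and Poincaré–Sobolev inequalities and (2.2),

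$$g\le S\mu^{1/d}\int_{\{x<k\}}|\nabla x|\le\frac SR\,\mu^{1/d}\big(\|V\|_\infty g+C_R(k\mu-g)\big),$$

where $S$ is independent of $k$ and $R$. For large $R$ the first term can be absorbed, leaving $g\le C\mu^{1/d}(k\mu-g)$.

The function $G=g/k$ satisfies $G\le|T|$ and $kG'=\mu-G\ge0$ a.e. Thus $G\le C(G+kG')^{1/d}kG'$. Distinguishing the cases $kG'\le G$ and $kG'>G$, we obtain $kG'\ge cG^{d/(d+1)}$ with $c>0$. Since $\int_0dk/k$ diverges, $G$ vanishes at some $k>0$. This is the lower bound.

For the upper bound put $g(k)=\int(x-k)_+$ and $\mu(k)=|\{x>k\}|$. Comparison with $\min(x,k)$ gives, in the same way, $g\le C\mu^{1/d}(g+k\mu)$ for large $k$. As $\mu\to0$, it follows that $-g'=\mu\ge c(g/k)^{d/(d+1)}$ for almost all large $k$. So $g$ vanishes at a finite $k$. □

**3. Two-point estimates.** In this section the data are smooth. We call $(T,\psi,V)$ *regular* if:

- $T$ is the torus, or is strictly convex with smooth boundary;
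- $V\in C^\infty(\bar T)$;
- $\psi=F\circ\rho$, where $\rho\ge\rho(0)=0$ is smooth with $D^2\rho\ge\delta\,\mathrm{Id}$ for some $\delta>0$, and $F$ is smooth and convex on $[0,\infty)$ with $F(0)=0<F'(0)$.

For $\epsilon>0$ and $\iota\in\{0,1\}$, let $u\in C^2(\bar T)$ solve

$$\operatorname{div}w+\iota H(w)=f:=V+\epsilon u,\qquad w=\nabla\psi(\nabla u),\qquad w\cdot\nu=0\text{ on }\partial T.\tag{3.1}$$

For $\iota=1$ this is the Euler equation, in the variable $u=\log x$, of $J(x)+\epsilon\int(x\log x-x)$. The value $\iota=0$ is needed only in Example 5.2. We say that the problem has *type A* if $F(k)=k$ and $\iota=1$, and *type B* if $F''>0$ and $F$ is superlinear.

For $k>0$ let $\sigma_k(z)=\max\{p\cdot z:\rho(p)\le k\}$. If $z\ne0$, the maximum is attained at the unique point $p=p(k,z)$ for which

$$\rho(p)=k,\qquad z=\tau\nabla\rho(p),\qquad\tau=\tau(k,z)>0.\tag{3.2}$$

By the implicit function theorem, $p$ and $\tau$ are smooth. The function $\tau$ is positively homogeneous of degree one in $z$, and

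$$\nabla\sigma_k=p,\qquad\partial_k\sigma_k=\tau,\qquad\partial_k^2\sigma_k\le0,\qquad k\tau\le\sigma_k.\tag{3.3}$$

The last two relations follow from the convexity of $\rho$. Define

$$m(k)=\max_{t,s\in\bar T}\{u(t)-u(s)-\sigma_k(t-s)\}.$$

On the torus we regard $u$ as periodic and let $t,s$ range over $\mathbb R^d$. In both cases $m$ is continuous and nonnegative, and $m(k)=0$ if and only if $\rho(\nabla u)\le k$ everywhere.

LEMMA 3.1. (1) *We have $-\max V\le\epsilon u\le-\min V$. In particular $|f|\le\operatorname{osc}V$.*

(2) *Suppose that $m(k)>0$ is attained at $(t,s)$, and put $z=t-s$. Then $z\ne0$, both points are interior, and $\nabla u(t)=\nabla u(s)=p(k,z)$. With $X=D^2u(t)$ and $Y=D^2u(s)$,*

$$\theta^2X-Y\le(1-\theta)^2D^2\sigma_k(z)\quad\text{for all }\theta\in\mathbb R,\tag{3.4}$$

$$\operatorname{div}w(s)-\operatorname{div}w(t)\le V(s)-V(t).\tag{3.5}$$

PROOF. (1) At a maximum of $u$ we have $\nabla u=0$. On the boundary this holds because $\nabla u=\gamma\nu$ there, and $\nabla\psi(\gamma\nu)\cdot\nu=0$ forces $\gamma=0$. Hence $D^2u\le0$ and $w=0$ at that point, and so $f\le0$ there. A minimum is treated in the same way.

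(2) Clearly $z\ne0$. Put $p=p(k,z)$ and $W=\nabla\psi(p)$. By (3.2), $W$ is a positive multiple of $z$. If $t\in\partial T$, then $\nabla u(t)=p+\gamma\nu(t)$ with $\gamma\ge0$. The monotonicity of $\nabla\psi$ and the strict convexity of $T$ then give

$$0=w(t)\cdot\nu(t)\ge W\cdot\nu(t)>0,$$

which is impossible. If $s\in\partial T$, then $\nabla u(s)=p-\gamma\nu(s)$ with $\gamma\ge0$, and similarly $0\le W\cdot\nu(s)<0$.

So both points are interior, and both gradients equal $p$. The second derivative along $r\mapsto(t+r\theta\xi,s+r\xi)$ gives (3.4). Finally, $w(t)=w(s)$ and $u(t)>u(s)$, so (3.5) follows from (3.1). □

PROPOSITION 3.2. *Let the problem have type A, with $f\le M$ and $\operatorname{Lip}V\le L$. If $0<k<\max\psi(\nabla u)$, then there is a point $p$ with $\psi(p)=k$ such that $W=\nabla\psi(p)$ satisfies*

$$H(W)\le M+\sqrt{(d-1)L|W|}.\tag{3.6}$$

PROOF. Here $\rho=\psi$ and $m(k)>0$. We use the notation of Lemma 3.1(2). By (3.2) and (3.3), $\nabla\psi(\nabla\sigma_k(z))=z/\tau$. Taking the divergence in $z$ and using Euler's relation for $\tau$, we obtain

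$$\operatorname{tr}\big(D^2\psi(p)\,D^2\sigma_k(z)\big)=\frac{d-1}{\tau}=:\kappa.$$

Put $\alpha=-\operatorname{div}w(t)$ and $\beta=-\operatorname{div}w(s)$. Multiply (3.4) by $D^2\psi(p)$ and take the trace. This gives $\beta-\theta^2\alpha\le\kappa(1-\theta)^2$, that is,

$$(\kappa+\alpha)\theta^2-2\kappa\theta+(\kappa-\beta)\ge0\qquad\text{for all }\theta\in\mathbb R.$$

The value $\theta=1$ gives $\alpha\ge\beta$, and the discriminant gives $\alpha\beta\le\kappa(\alpha-\beta)$. If $\beta>0$, then (3.5) and $z=\tau W$ yield

$$\beta^2\le\alpha\beta\le\kappa L|z|=(d-1)L|W|.$$

Since $H(W)=f(s)+\beta$, inequality (3.6) holds whatever the sign of $\beta$. □

For any $\psi$, smooth or not, and $M,L\ge0$, define

$$c(M,L)=\sup\{\psi(p):\text{some }W\in\partial\psi(p)\text{ satisfies (3.6)}\}.\tag{3.7}$$

*This number is finite when $\operatorname{dom}H$ is open.* Indeed, by (1.2), inequality (3.6) confines $W$ to a sublevel set of $H$. That set is a compact subset of the interior of $\operatorname{dom}H$, so $\partial H$ is bounded on it, and $p\in\partial H(W)$. Proposition 3.2 implies that $\psi(\nabla u)\le c(M,L)$.

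The second estimate uses only the oscillation of $V$. Put $R=\max\{|p|:\rho(p)\le1\}$.

PROPOSITION 3.3. *Let the problem have type B. Then $\rho(\nabla u)\le k_*$ for every $k_*>1$ such that*

$$4\big(F'(k_*)-F'(1)\big)>RD\operatorname{osc}V.\tag{3.8}$$

PROOF. Choose $\omega>\operatorname{osc}V$ such that (3.8) still holds with $\omega$ in place of $\operatorname{osc}V$, and put

$$q(k)=\frac4\omega\big(F(k)-F(k_*)-F'(k_*)(k-k_*)\big).$$

Then $q\ge0$, $q(k_*)=0$, $q''=4F''/\omega$ and $-q'(1)>RD$.

Suppose that $m(k_*)>0$. Since $m$ vanishes for large arguments, $m-q$ attains a positive maximum over $[1,\infty)$ at some $k$. Apply Lemma 3.1(2) at this level.

We claim that $k>1$. If $k=1$, then $\sigma_1(z)\le RD$. On the torus this is because $z$ minimizes $\sigma_1$ over $z+\mathbb Z^d$. By (3.3), $\tau\le RD$. So $-\sigma_k(z)-q(k)$ has a positive derivative at $k=1$, contrary to maximality.

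Consequently the function

$$(r,\eta)\longmapsto u(t+rz)-u(s-rz)-(1+2r)\sigma_{k+\eta}(z)-q(k+\eta)$$

has a local maximum at the origin. With $Q=z\cdot(Y-X)z$, the negative of its Hessian is

$$\begin{pmatrix}Q&2\tau\\2\tau&q''(k)+\partial_k^2\sigma_k(z)\end{pmatrix}.$$

This matrix is positive semidefinite and $\partial_k^2\sigma_k\le0$, so $Q\,q''(k)\ge4\tau^2$.

Now $Y-X\ge0$ by (3.4) with $\theta=1$. Moreover

$$D^2\psi(p)\ge F''(k)\,\nabla\rho(p)\otimes\nabla\rho(p)=F''(k)\,\tau^{-2}\,z\otimes z.$$

Therefore

$$\operatorname{div}w(s)-\operatorname{div}w(t)=\operatorname{tr}\big(D^2\psi(p)(Y-X)\big)\ge\frac{F''(k)Q}{\tau^2}\ge\frac{4F''(k)}{q''(k)}=\omega.$$

This contradicts (3.5). □

The next lemma is proved in the Appendix.

LEMMA 3.4. *For regular data of type A or B, problem (3.1) has a solution $u\in C^2(\bar T)$.*

**4. Regularity and duality.** In this section $T$ is a bounded convex open set or the torus. When we apply (A) or (B) to a single function $V$, we mean that $V$ is Lipschitz or bounded, respectively. For nonsmooth $F$, condition (3.8) is read with the left derivative at $k_*$ and the right derivative at $1$. Under either hypothesis $\operatorname{dom}H$ is an open neighbourhood of $0$, so $\psi$ is level-bounded.

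PROPOSITION 4.1. *Let $\psi$ and $V$ satisfy (A) or (B). Then there are a number $E\in[\inf V,\sup V]$, a Lipschitz function $u$, and a bounded field $w$ with $w\in\partial\psi(\nabla u)$ a.e., such that*

$$\operatorname{div}w+H(w)=V-E,\qquad w\cdot\nu=0.\tag{4.1}$$

*They satisfy*

$$\psi(\nabla u)\le c(\sup V-E,\operatorname{Lip}V)\ \text{ in case (A)},\qquad\rho(\nabla u)\le k_*\ \text{ in case (B)},\tag{4.2}$$

*where $k_*>1$ is any number satisfying (3.8). In case (B), the same statement holds with the term $H(w)$ deleted from (4.1).*

PROOF. (a) In the Appendix we construct regular data $(T_j,\psi_j,V_j)$, of type A or B respectively, with these properties:

- $T_j\supset T$, and $T_j\to T$ in the Hausdorff distance.
- $\psi_j\to\psi$ locally uniformly. In case (B), also $F_j\to F$ and $\rho_j\to\rho$ locally uniformly.
- $\inf V\le V_j\le\sup V$, and $V_j\to V$ in $L^1(T)$. In case (A) the convergence is uniform, and $\operatorname{Lip}V_j\le L:=\operatorname{Lip}V$.

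Let $u_j,w_j,f_j$ solve (3.1) for these data with $\epsilon=1/j$, and put $H_j=\psi_j^*$. We shall use two standard consequences of convexity and locally uniform convergence. First, the sets $\{\psi_j\le k\}$ are eventually uniformly bounded. Second, if $p_j\to p$, then $\nabla\psi_j(p_j)$ is bounded and its cluster points lie in $\partial\psi(p)$.

(b) In case (A), the numbers $M_j=\max f_j$ lie in $[0,\operatorname{osc}V]$, by Lemma 3.1(1) and because $\int f_j=\int H_j(w_j)\ge0$. Pass to a subsequence with $M_j\to M$, and fix $k>c(M,L)$. We claim that $\psi_j(\nabla u_j)\le k$ for large $j$.

Otherwise Proposition 3.2 supplies infinitely many pairs $(p_j,W_j)$ with $\psi_j(p_j)=k$ that satisfy (3.6) for $H_j$ and $M_j$. Along a subsequence they converge to a pair $(p,W)$ with $\psi(p)=k$, $W\in\partial\psi(p)$ and $H(W)=p\cdot W-k=\lim H_j(W_j)$. This pair satisfies (3.6), contrary to the choice of $k$.

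In case (B), the strict inequality (3.8) persists for large $j$, and Proposition 3.3 gives $\rho_j(\nabla u_j)\le k_*$.

(c) In both cases, then, $\nabla u_j$, $w_j$ and $H_j(w_j)$ are uniformly bounded on $T_j$. Fix $t_0\in T$ and put $\tilde u_j=u_j-u_j(t_0)$. Along a subsequence,

$$\tilde u_j\to u,\quad u_j/j\to-E\quad\text{uniformly},\qquad w_j\rightharpoonup w,\quad H_j(w_j)\rightharpoonup h\quad\text{weak* in }L^\infty(T),$$

where $E$ is a constant. It lies in $[\inf V,\sup V]$ by Lemma 3.1(1). In case (A) we get $M=\sup V-E$. The bounds (4.2) follow from (b), because sublevel sets are convex.

For each fixed $p$ we have $H_j(w_j)\ge p\cdot w_j-\psi_j(p)$. Passing to the limit and taking the supremum over a countable dense set of $p$ gives $h\ge H(w)$. Since $|T_j\setminus T|\to0$, the weak form of (3.1) yields

$$\operatorname{div}w+\iota h=V-E,\qquad w\cdot\nu=0.\tag{4.3}$$

(d) Let $\iota=1$, and put $x_j=e^{\tilde u_j}$ and $x=e^u$. Testing (3.1) with $x_j$ gives $\int_{T_j}x_j(\psi_j(\nabla u_j)+f_j)=0$. By lower semicontinuity, $I(x)+\int(V-E)x\le0$. Testing (4.3) with $x$ turns this into

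$$\int_Tx\big(\psi(\nabla u)+h-w\cdot\nabla u\big)\le0.\tag{4.4}$$

By Fenchel's inequality, $h=H(w)$ and $w\in\partial\psi(\nabla u)$ a.e.

For $\iota=0$, test with $\tilde u_j$ and $u$ instead. This gives

$$\int_{T_j}\big(\psi_j(\nabla u_j)+H_j(w_j)\big)=-\int_{T_j}f_j\tilde u_j\longrightarrow\int_Tw\cdot\nabla u.$$

So (4.4) holds without the factor $x$, and the conclusion is the same. □

The field $w$ controls all minimizers, and not only the one just constructed.

LEMMA 4.2. *Let $E,u,w$ be given by Proposition 4.1 for equation (4.1), and consider the minimization of $I(y)+\int Vy$ over probability densities $y\in W^{1,1}(T)$. The minimum is $E$, and every minimizing sequence has a subsequence converging in $L^1$ to a minimizer. Every minimizer $y$ has a Lipschitz logarithm, with*

$$\nabla\log y\in\partial H(w),\qquad|\nabla\log y|\le\Lambda\quad\text{a.e.}$$

*Here $\Lambda$ depends only on $\psi$ and on an upper bound for $\psi(\nabla u)$.*

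PROOF. By (4.1), for every $y\ge0$ in $W^{1,1}$,

$$I(y)+\int(V-E)y=\int\big(\phi(y,\nabla y)+yH(w)-w\cdot\nabla y\big).\tag{4.5}$$

The integrand on the right is nonnegative, and it vanishes for multiples of $e^u$. So the minimum is $E$.

If $\psi(\nabla u)\le k$, then $w$ takes its values in the compact set $K=\partial\psi(\{\psi\le k\})\subset\operatorname{dom}H$. Since the domain is open, there are $\delta,C>0$ such that $H\le C$ within distance $\delta$ of $K$. Inserting $w+\delta\nabla y/|\nabla y|$ into (1.3) shows that the integrand in (4.5) is at least $\delta(|\nabla y|-\Lambda y)_+$, where $\Lambda=C/\delta$.

A minimizing sequence thus has $\int(|\nabla y_j|-\Lambda y_j)_+\to0$. It is bounded in $W^{1,1}$, so a subsequence converges in $L^1$, and the gradients of this subsequence are then equi-integrable. By weak lower semicontinuity the limit is a minimizer.

For any minimizer $y$ the integrand in (4.5) vanishes, so $|\nabla y|\le\Lambda y$. Hence $\log(y+\eta)$ is $\Lambda$-Lipschitz for every $\eta>0$. As $y\not\equiv0$, the same is true of $\log y$. The vanishing of the integrand now says that $\nabla\log y\in\partial H(w)$. □

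THEOREM 4.3. *Let $T$ be a bounded convex open set or the torus, of any dimension. Assume $(CQ)$ and either (A) or (B). Then:*

(1) *$(P)$ has an optimal solution. Every optimal solution is Lipschitz on $T$ and bounded away from zero.*

(2) *$(P^*)$ has an optimal solution $(\bar\lambda,\bar w)$, and the two programs have the same value. Every optimal solution $\bar x$ of $(P)$ satisfies*

$$\nabla\log\bar x\in\partial H(\bar w)\quad\text{a.e.}$$

(3) *If $\psi$ is strictly convex, then $\bar x$ is unique, and $u=\log\bar x$ satisfies (4.2) with $V=\sum\bar\lambda_ia_i$ and $E=0$.*

PROOF. Take $\bar\lambda$ and $V$ from Lemma 2.1, and let $E,u,\bar w$ be given by Proposition 4.1. If $x_j$ is minimizing for $(P)$, then $J(x_j/b_1)\to0$. Since $J\ge0$, Lemma 4.2 shows that $E=0$. It also shows that a subsequence of $x_j$ converges in $L^1$ to some $\bar x$ with $J(\bar x)=0$. This limit is feasible, and hence optimal. Every optimal solution has $J=0$, so Lemma 4.2 gives (1) and the inclusion in (2).

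The pair $(\bar\lambda,\bar w)$ is feasible for $(P^*)$, and $-\bar\lambda\cdot b$ is the value of $(P)$. For any feasible $x$ and $(\lambda,w)$, the computation (4.5) gives $I(x)+\lambda\cdot b\ge0$. This proves (2).

If $\psi$ is strictly convex, then $\partial H(\bar w)$ is a single point a.e. Hence $\nabla\log\bar x=\nabla u$, and the mass $b_1$ determines $\bar x$. □

COROLLARY 4.4. *In Theorem 4.3, suppose also that $\psi$ and the $a_i$ are smooth and that $D^2\psi$ is positive definite at every point. Then $\bar x$ is smooth in $T$. If $\psi$ and the $a_i$ are real analytic, so is $\bar x$.*

PROOF. The Lipschitz function $u=\log\bar x$ solves $\operatorname{div}\nabla\psi(\nabla u)=V+\psi(\nabla u)-\nabla u\cdot\nabla\psi(\nabla u)$. This equation is uniformly elliptic on the bounded range of $\nabla u$. Lipschitz weak solutions of such equations are smooth, or analytic, in the interior when the data are (Ladyzhenskaya and Ural'tseva 1968; Morrey 1966). □

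We turn to the necessity of the condition on $H$.

THEOREM 4.5. *Let $\psi$ be level-bounded, with $H$ bounded on its domain. Let $N=2$, and let $a_2$ be a Lipschitz function whose maximum over $\bar T$ is attained only on a null set. If $b=(1,\beta)$, with $\beta<\max a_2$ sufficiently close to $\max a_2$, then $(CQ)$ holds, but $(P)$ has no optimal solution bounded away from zero.*

*Consequently, if $\psi\not\equiv0$ is a function of a norm, then Theorem 4.3(1) holds for all Lipschitz moment functions and all strictly feasible data if and only if $\operatorname{dom}H$ is open.*

PROOF. Condition $(CQ)$ holds whenever $\min a_2<\beta<\max a_2$. The value of $(P)$ tends to infinity as $\beta\uparrow\max a_2$. Otherwise, since $\psi(p)\ge\delta|p|-C$, a sequence of feasible densities would converge in $L^1$ to a probability density supported on a null set.

By (1.2), $\operatorname{dom}H$ is bounded, so (1.3) shows that $\phi$ is globally Lipschitz on $\{x\ge0\}$. Suppose that an optimal $x$ is bounded away from zero. For small $\theta$ of either sign,

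$$0\le J(x+\theta a_i)-J(x)\le C|\theta|+\theta\int Va_i,\qquad i=1,2,$$

where $C$ does not depend on $\beta$. So $|\int Va_i|\le C$. The Gram matrix of $a_1,a_2$ is invertible, so this bounds $\bar\lambda$ and hence the value $-\bar\lambda\cdot b$. That is impossible for $\beta$ near $\max a_2$.

If $\psi\not\equiv0$ is a function of a norm, then $H$ is a nondecreasing function of the dual norm. Its domain is either open or a closed ball, and in the latter case $H$ is bounded on it. □

**Conclusion.** Under (A) or (B), on convex domains and tori, the Csiszár models have the same structure in every dimension: a positive Lipschitz density, recovered from a bounded solution of a Riccati equation. We have treated only finite-valued $\psi$. We do not know whether superlinearity alone gives Lipschitz solutions for bounded moment functions; in that generality we have proved only Theorem 2.2. Nor do we know whether openness of $\operatorname{dom}H$ is necessary for every anisotropic $\psi$.

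**5. Examples.** Except in Example 5.4, $T$ is convex or the torus.

*Example 5.1. Admissible integrands.* Let

$$\psi(p)=\sum_{i=1}^d(|p_i|-\delta_i)_+^{r_i},\qquad r_i>1,\quad\delta_i\ge0.$$

With $r=\min r_i$, the function $\rho=\psi^{1/r}$ is the $\ell^r$ norm of a vector of nonnegative convex functions, and is therefore convex. So (B) applies, with no restriction on the spread of the exponents. It also applies to every superlinear convex function of a norm.

Hypothesis (A) covers in addition all superlinear piecewise affine integrands, and integrands of linear growth such as $|p|-\log(1+|p|)$. For the latter, $H(w)=-|w|-\log(1-|w|)$ on the open unit ball. By contrast, $|p|$ and $\sqrt{1+|p|^2}-1$ fall under Theorem 4.5.

*Example 5.2. Minimum slope.* The following program extends Example 5.1 of Borwein, Lewis and Noll (1996):

$$\text{minimize}\quad\int_T\psi(\nabla x)\quad\text{subject to}\quad x\in W^{1,1}(T),\ x\ge0,\ Ax=b.$$

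*Under (B) and $(CQ)$, optimal solutions exist and all of them are Lipschitz.*

Existence follows from superlinearity. As in the proof of Lemma 2.1, an optimal $\bar x$ minimizes $\Psi(y)=\int(\psi(\nabla y)+Vy)$ over $y\ge0$, for some bounded $V$. Since

$$\Psi(y)+\int V_+y_-\ge\Psi(y_+),$$

it also minimizes the left side over all of $W^{1,1}$. The penalty term is continuous on $L^1$. By the subdifferential sum rule, there is a function $\mu$ with $0\le\mu\le V_+$ such that $\bar x$ minimizes $\int(\psi(\nabla y)+(V-\mu)y)$ over $W^{1,1}$. In particular $\int(V-\mu)=0$.

The last assertion of Proposition 4.1 now gives a Lipschitz $u$ and a bounded $w\in\partial\psi(\nabla u)$ with $\operatorname{div}w=V-\mu$ and $w\cdot\nu=0$. The functional therefore equals $\int(\psi(\nabla y)-w\cdot\nabla y)$. Its lower bound $-\int H(w)$ is attained by $u$, and hence by $\bar x$. Thus $\nabla\bar x\in\partial H(w)$, which is bounded because $H$ is finite everywhere.

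*Example 5.3. Moment matching with tolerance.* Assume (A). Let $\hat x$ be any probability density and let $\eta>0$. We minimize $I(x)$ over probability densities subject to

$$e(x):=\max\Big\{\int U(x-\hat x):U\in\operatorname{lin}\{a_i\},\ \operatorname{Lip}U\le1\Big\}\le\eta.$$

*Optimal solutions exist and satisfy $|\nabla\log x|\le\Lambda(\psi,T,\eta)$, independently of $\hat x$, of $N$ and of the moment functions.*

The probability measures on $\bar T$ are compact in the Kantorovich metric, so they have a finite $\eta/2$-net of smooth positive densities. Hence there is $y$ with $e(y)\le\eta/2$ and $I(y)\le K=K(\psi,T,\eta)$. Lagrange duality gives $U\in\operatorname{lin}\{a_i\}$ such that the optimal value is

$$\inf_x\Big\{I(x)+\int U(x-\hat x)\Big\}-\eta\operatorname{Lip}U,$$

the infimum being over probability densities. The value is nonnegative, so the choice $x=y$ gives $\operatorname{Lip}U\le2K/\eta$, and hence $\operatorname{osc}U\le2KD/\eta$. Every minimizing sequence of the constrained problem is also minimizing for this infimum. The claim follows from (4.2) and Lemma 4.2.

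*Example 5.4. A nonconvex domain.* Convexity cannot be dropped from Theorem 4.3, even for the Fisher information. Let $T$ be an L-shaped polygon, given near its re-entrant corner by $0<\vartheta<3\pi/2$ in polar coordinates. Put

$$y=2+\chi(r)\,r^{2/3}\cos(2\vartheta/3),$$

where $\chi$ is a smooth cutoff of small support that equals $1$ near $0$. Then $y>0$ satisfies the Neumann condition, and $V=4\Delta y/y$ is Lipschitz and nonconstant. Thus $y$ is the Neumann ground state of $-4\Delta+V$, with eigenvalue $0$. It follows that $x=y^2$ is optimal for its own moments with respect to $a_1=1$ and $a_2=V$. This density is not Lipschitz.

**Appendix.**

PROOF OF LEMMA 3.4. We use two classical facts about smooth bounded domains, which also hold on the torus with the boundary conditions omitted.

(i) A uniformly elliptic linear operator with $C^\gamma$ coefficients and negative zeroth-order coefficient, together with a $C^{1,\gamma}$ oblique derivative boundary operator, is an isomorphism from $C^{2,\gamma}(\bar T)$ onto $C^\gamma(\bar T)\times C^{1,\gamma}(\partial T)$ (Gilbarg and Trudinger 1983, §6.7).

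(ii) For the conormal problem (3.1) with smooth data and $D^2\psi>0$, classical solutions are smooth up to the boundary, and a bound in $C^1(\bar T)$ implies bounds on all higher derivatives. See Ladyzhenskaya and Ural'tseva (1968, Chapter 10), and Lieberman (1988) for the Hölder estimate of the gradient.

Replace $V$ by $\theta V$, with $0\le\theta\le1$. For $\theta=0$, the function $u=0$ is a solution. The linearization of (3.1) has zeroth-order coefficient $-\epsilon$ and the oblique boundary operator $v\mapsto\nu\cdot D^2\psi(\nabla u)\nabla v$. By (i) and the implicit function theorem, the set of $\theta$ for which a solution exists is open.

Lemma 3.1(1) bounds $u$ uniformly in $\theta$. For type A, Proposition 3.2 and (3.7) bound $\nabla u$, since a regular $\psi$ is superlinear. For type B, Proposition 3.3 does so. By (ii) the set is also closed, so it contains $\theta=1$. □

CONSTRUCTION OF THE APPROXIMATING DATA. On the torus take $T_j=T$. Otherwise approximate $T$ from outside by smooth strictly convex domains. Extend $V$ to $\mathbb R^d$ with the same upper and lower bounds, and in case (A) with the same Lipschitz constant. Mollify the extension to obtain $V_j$.

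In case (A) put $\rho=\psi$. Let $\tilde\rho_j\ge0$ be mollifications of $\rho$, and put $\delta_j=\tilde\rho_j(0)+1/j$, so that $\delta_j\to0$. Choose smooth, convex, nondecreasing functions $\chi_j$ that vanish on $(-\infty,\delta_j]$ and satisfy $|\chi_j(r)-r|\le2\delta_j$ for $r\ge0$. Then

$$\rho_j=\chi_j\circ\tilde\rho_j+|p|^2/j$$

is smooth and strongly convex, satisfies $\rho_j\ge\rho_j(0)=0$, and converges to $\rho$ locally uniformly.

In case (A) take $F_j(k)=k$. In case (B) extend $F$ by zero to the negative axis, mollify it to obtain $\tilde F_j$, and take $F_j(k)=\tilde F_j(k)-\tilde F_j(0)+(k+k^2)/j$. In both cases $\psi_j=F_j\circ\rho_j$ has the required properties. □
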